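# Probability Maximization over Symmetric Convex Bodies: A Direct Proof of the Gaussian Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let a random vector be uniform on an origin-symmetric convex body in $\mathbb R^n$. Bardakci, Lagoa and Shanbhag showed that the probability that it lies in a symmetric slab is a Gaussian expectation of an explicit continuous integrand. Their proof invokes a formula for non-Gaussian integrals of homogeneous functions. We obtain the same identity, for every exponent $m>0$, by reading off one distribution function, which is linear. No coordinate change in $\mathbb R^n$, Laplace transform or interchange of integrals is needed. The underlying scaling principle is classical. The same argument yields a bounded integrand that is Lipschitz in the decision variable.

## I. INTRODUCTION

This note concerns the problem

$$\max_{x\in X}\ f(x)\triangleq \operatorname{Prob}\{|\zeta^{\mathsf T}x|\le 1\},\tag{1}$$

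where $X\subseteq\mathbb R^n$ is closed and convex and $\zeta$ is uniform on an origin-symmetric convex body $\mathcal K\subset\mathbb R^n$.

The objective is the expectation of an indicator, whose jump makes it unsuitable for stochastic gradient methods. The main theorem of Bardakci, Lagoa and Shanbhag [3, Theorem 1] replaces the indicator by a continuous function of a Gaussian vector; the approach is developed further in [2]. Its proof quotes the identity

$$\int_{\mathbb R^n}e^{-g(\xi)}\,d\xi=\Gamma(1+n/m)\operatorname{Vol}\{g\le1\},\tag{2}$$

valid for continuous $g\ge0$ that is positively homogeneous of degree $m>0$ and has bounded sublevel sets. All the work lies in (2), to which there are several routes.

*Changes of variables.* Lasserre [11, Lemma 2.1 and Theorem 2.2], extending Morozov and Shakirov [13], passes to projective coordinates, applies Tonelli's theorem and rescales each ray. Both sides of (2) become multiples of one auxiliary integral.

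*Laplace transforms.* A second proof [11, §2.3] computes the transform of $t\mapsto\operatorname{Vol}\{g\le t\}$ and uses uniqueness of the transform.

*Layer-cake integration.* The shortest proof known to us writes $e^{-g}=\int_g^\infty e^{-t}dt$, interchanges the two integrals, and uses the scaling of volume. See [14, Ch. 1] for norms and [10] for the Euclidean ball.

**Contributions.** We prove [3, Theorem 1], with its explicit integrand and constant, without invoking (2). The idea is to work with homogeneity of degree $n$, whatever the value of $m$. The volume of a sublevel set is then proportional to the level, so the expectation is at once an integral over the half-line. The integrability proviso in the proof in [3] becomes a conclusion, and the exponential may be replaced by any probability density on the half-line.

This dispenses with the machinery of both proofs in [11]. Against the layer-cake proof the gain is modest. The auxiliary integral and the interchange give way to the fact that a distribution function determines its measure, but the two proofs have about the same length and use the same scaling law. We claim no new integration principle. Reducing radial integrals to one dimension is classical (see, e.g., [1]), and the freedom to replace the exponential is the "action-independence" of [11], [13]. Closest in viewpoint is Lasserre [12], who, following Jasour et al., studies the image of Lebesgue measure under a homogeneous polynomial and finds its moments on $[0,1]$ by Stokes' theorem.

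To make the entire convex reformulation self-contained, we also prove the known convexity of $1/f$, which [3] quotes from [4]. The main proof does not use it. We do not treat the algorithmic results of [3], including its Theorem 2, which is imported there from other work.

**Organization of paper.** Section II fixes notation, and Section III contains the theorem and its proof. Section IV compares two integrands on an example, and Section V concludes. Convexity is proved in the Appendix.

## II. NOTATION AND PRELIMINARY RESULTS

### A. Notation and Basic Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{Vol}$ for Lebesgue measure. Expectations are taken over $\xi\sim\mathcal N(0,I_n)$, with density $p(\xi)=(2\pi)^{-n/2}e^{-\|\xi\|^2/2}$.

*Definition 1 (Symmetric convex body):* This is a compact convex set $\mathcal K=-\mathcal K$ with nonempty interior.

*Definition 2 (Minkowski functional):* For such a body, $\|\xi\|_{\mathcal K}\triangleq\inf\{t>0:\xi\in t\mathcal K\}$. It is a norm with closed unit ball $\mathcal K$.

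### B. Preliminary Results

We use the ordinary rule for integrating a function of a variable whose distribution function is known. Suppose $u:\mathbb R^n\to[0,\infty)$ is Borel and $\operatorname{Vol}\{u\le t\}=Vt$ for all $t\ge0$, with $V<\infty$. Then the image of Lebesgue measure under $u$ is $V\,dt$, because the two measures have the same finite distribution function. Equivalently,

$$\int_{\mathbb R^n}\varphi(u(\xi))\,d\xi=V\int_0^\infty\varphi(t)\,dt\quad\text{for all Borel }\varphi\ge0.\tag{3}$$

## III. PROBLEM STATEMENT

*Problem 1:* Given a symmetric convex body $\mathcal K$, let $K(x)\triangleq\{\xi\in\mathcal K:|\xi^{\mathsf T}x|\le1\}$. Maximize

$$f(x)=\operatorname{Vol}(K(x))/\operatorname{Vol}(\mathcal K)$$

over the closed convex set $X$.

*Problem 2:* Minimize $h(x)\triangleq1/f(x)$ over $X$.

Each $K(x)$ contains a neighborhood of the origin. Hence $f>0$, and the two problems have the same solutions.

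**Proposition 1** (cf. [4], [8]): For $f$ as in Problem 1, $h=1/f$ is convex on $\mathbb R^n$.

*Proof:* Deferred to the Appendix.

### A. Alternative formulation

**Theorem 1** ([3, Theorem 1]): Let $f$ be as in Problem 1 and let $m>0$. Define

$$F(x,\xi)\triangleq(2\pi)^{n/2}\exp\Big(-\max\{|\xi^{\mathsf T}x|^m,\|\xi\|_{\mathcal K}^m\}+\tfrac12\|\xi\|^2\Big)$$

and $\mathcal C\triangleq1/\big(\operatorname{Vol}(\mathcal K)\,\Gamma(1+n/m)\big)$. Then

$$f(x)=\mathcal C\,\mathbb E[F(x,\xi)]\qquad\text{for every }x\in\mathbb R^n.$$

*Proof:* Put

$$u_x(\xi)\triangleq\max\{|\xi^{\mathsf T}x|,\|\xi\|_{\mathcal K}\}^n,\qquad V\triangleq\operatorname{Vol}(K(x)).$$

For $t\ge0$, the set $\{u_x\le t\}$ is the dilate $t^{1/n}K(x)$, so its volume is $Vt$. By (3),

$$\mathbb E[F(x,\xi)]=\int_{\mathbb R^n}e^{-u_x(\xi)^{m/n}}d\xi=V\int_0^\infty e^{-t^{m/n}}dt=V\,\Gamma(1+n/m),$$

where the last step is the substitution $t=s^{n/m}$. Multiplying by $\mathcal C$ gives $V/\operatorname{Vol}(\mathcal K)=f(x)$. ∎

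*Remark 1:* The factor printed as $2\pi^{n/2}$ in [3] should be read as the Gaussian normalization $(2\pi)^{n/2}$. The condition $m>0$ is implicit there and cannot be dropped. Indeed, if $m<0$ and $x\ne0$, then $Fp\ge e^{-1}$ on the set $\{|\xi^{\mathsf T}x|\ge1,\ \|\xi\|_{\mathcal K}\ge1\}$, which has infinite volume.

### B. Bounded integrands

In the proof above, the Gamma function only normalizes $e^{-t^{m/n}}$ to a probability density. Any other density serves as well.

**Corollary 1:** Let $f$ be as in Problem 1, let $\varphi$ be a Borel probability density on $[0,\infty)$, and set $F_\varphi(x,\xi)\triangleq\varphi(u_x(\xi))/p(\xi)$.

(i) For all $x\in\mathbb R^n$, $f(x)=\mathbb E[F_\varphi(x,\xi)]/\operatorname{Vol}(\mathcal K)$.

(ii) Take $\varphi(t)=2\max\{1-t,0\}$, and let $R=\max_{\xi\in\mathcal K}\|\xi\|$ and $B=(2\pi)^{n/2}e^{R^2/2}$. Then for all $x,y,\xi\in\mathbb R^n$,

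$$0\le F_\varphi(x,\xi)\le2B,\qquad|F_\varphi(x,\xi)-F_\varphi(y,\xi)|\le2nRB\,\|x-y\|.$$

*Proof:* (i) This is (3) with $u=u_x$.

(ii) If $\xi\notin\mathcal K$, then $F_\varphi(\cdot,\xi)=0$. If $\xi\in\mathcal K$, then $1/p(\xi)\le B$ and $x\mapsto\max\{|\xi^{\mathsf T}x|,\|\xi\|_{\mathcal K}\}$ is $R$-Lipschitz. Both bounds follow, since $s\mapsto2\max\{1-s^n,0\}$ is $2n$-Lipschitz on $[0,\infty)$ with values in $[0,2]$. ∎

## IV. EXAMPLE

*Example 1:* Let $\mathcal K$ be the Euclidean ball of radius $2$, and take $m=2$ and $\|x\|\le1/2$. The integrand of Theorem 1 is then

$$F(x,\xi)=(2\pi)^{n/2}e^{\|\xi\|^2/4}.$$

Thus $F^2p$ is a positive constant and $\mathbb E[F^2]=\infty$. The assertion in [3, §V] that all moments are finite for $m\ge2$ therefore needs a further hypothesis when $m=2$. The integrand of Corollary 1(ii) has finite moments of all orders for every $\mathcal K$, although the stated bounds grow exponentially with $n$.

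## V. CONCLUSION

For a uniform distribution on a symmetric convex body, the Gaussian reformulation of (1) follows from the single identity $\operatorname{Vol}\{u_x\le t\}=t\operatorname{Vol}(K(x))$. This gives the theorem of [3] for every $m>0$, and it allows the integrand to be chosen bounded and Lipschitz in $x$.

## APPENDIX

Proposition 1 is due to Meyer and Reisner and was generalized by Bobkov [4]; see [8, Remark 3.6]. We follow the method of Campi and Gronchi [7]. The lemma below is a one-dimensional case of the Borell–Brascamp–Lieb inequality [5], [6], and its proof uses the classical quantile parametrization of [9].

**Lemma 1:** Let $q>1$ and let $\psi:\mathbb R^k\times\mathbb R\to(0,\infty)$ be convex. If $A(y)\triangleq\int_{\mathbb R}\psi(y,z)^{-q}dz$ is finite for all $y$, then $A^{-1/(q-1)}$ is convex.

*Proof:* Let $y=\lambda_0y_0+\lambda_1y_1$ with $\lambda_i>0$ and $\lambda_0+\lambda_1=1$. Put $A_i=A(y_i)$ and $S=\sum_i\lambda_iA_i^{-1/(q-1)}$.

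The density $\psi(y_i,\cdot)^{-q}/A_i$ is positive and continuous. Its quantile function $z_i:(0,1)\to\mathbb R$ is therefore an increasing $C^1$ bijection, with $z_i'=A_i\psi(y_i,z_i)^q$. The function $z=\sum_i\lambda_iz_i$ is also an increasing $C^1$ bijection onto $\mathbb R$. Convexity and Hölder's inequality give

$$\psi(y,z)^q\le\Big(\sum_i\lambda_i\psi(y_i,z_i)\Big)^q\le S^{q-1}\sum_i\lambda_iA_i\psi(y_i,z_i)^q=S^{q-1}z'.$$

Hence $A(y)=\int_0^1\psi(y,z(\tau))^{-q}z'(\tau)\,d\tau\ge S^{1-q}$, that is, $A(y)^{-1/(q-1)}\le S$. ∎

*Proof (Proposition 1):* It suffices to prove convexity on each line. After an orthogonal change of coordinates, the line is $t\mapsto x+te_1$. For $z\in\mathbb R^{n-1}$, set

$$\psi_n(t,z)\triangleq\max\{|(1,z)^{\mathsf T}x+t|,\ \|(1,z)\|_{\mathcal K}\}.$$

This function is jointly convex and is at least $c(1+\|z\|)$ for some $c>0$. By symmetry and the substitution $\xi=s(1,z)$, $s>0$, whose Jacobian is $s^{n-1}$,

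$$\operatorname{Vol}(K(x+te_1))=2\int_{\mathbb R^{n-1}}\int_0^{1/\psi_n(t,z)}s^{n-1}ds\,dz=\frac2n\int_{\mathbb R^{n-1}}\psi_n(t,z)^{-n}dz.\tag{4}$$

When $n=1$ there is no integration in $z$. For $q=n,\dots,2$, define successively

$$\psi_{q-1}\triangleq\Big(\int_{\mathbb R}\psi_q^{-q}\,dz_{q-1}\Big)^{-1/(q-1)}.$$

The integral in parentheses equals the integral of $\psi_n^{-n}$ over $z_{q-1},\dots,z_{n-1}$. It is positive, and it is finite by the lower bound on $\psi_n$. Lemma 1 shows inductively that every $\psi_q$ is convex. Finally, (4) gives $h(x+te_1)=\tfrac n2\operatorname{Vol}(\mathcal K)\,\psi_1(t)$, which is convex in $t$. ∎
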